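# The Concordance Retained by a Fraction of Independent Risk Factors Within Survival Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection method of Heller and Devlin assigns a concordance probability to every subset of the risk factors in a survival model. We ask how much of the concordance in excess of 1/2 can be guaranteed when only a fraction $x$ of the total assay cost is spent. The setting is a scale transformation model with independent risk factors, arbitrary factor distributions, any continuous error distribution, and any follow-up horizon. We show that the excess concordances of all subsets are sums of one family of nonnegative components. As a result, returns diminish on average until half of the factors are measured, but in general no further. When each assay has a vanishing share of the cost, the worst-case fraction retained by the best panel is exactly $x$ for $x\le 1/2$ and exactly $2/3$ for $x=3/4$. It is always at least $0.868x$, and $0.868$ cannot be replaced by $0.879$. If, in addition, the factors have bounded kurtosis and the event probability and excess concordance stay away from zero, the worst-case fraction is exactly $(2/\pi)\arcsin\sqrt x$ at every budget. Without independence there is no such guarantee.

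## 1 Introduction

A survival risk model can be used in the clinic only if its risk factors are measured, and each measurement has a price. As the number of molecular assays grows, investigators need to know how much discrimination is lost by ordering only some of them.

Heller and Devlin (2024) provide a way to measure this loss. They keep the coefficients of the full, or enhanced, model and compute the concordance probability of the part of the risk index that is retained. Among 631 men with metastatic prostate cancer, their enhanced model had an estimated concordance probability of 0.70. Circulating tumor cells (CTC) alone gave 0.67, and the remaining factors together gave 0.62. Since the CTC assay is expensive, they suggested a cost-benefit analysis as further work.

It is commonly observed that a marker adds less concordance to a strong model than to a weak one. The evidence comes from calculations and simulations under particular distributions (Pencina et al., 2012; Austin and Steyerberg, 2013). Diminishing returns have been proved for mutual information under conditional independence (Krause and Guestrin, 2005), and in an approximate form for explained variance (Das and Kempe, 2011). Selection guarantees such as that of Sviridenko (2004) take this property as an assumption. The concordance probability does not have it, even when the risk factors are independent and normal.

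This paper asks what can be guaranteed nonetheless: what fraction of the concordance does a given fraction of the budget always buy? Section 2 sets out the model, Section 3 gives the guarantees for independent factors, and Section 4 shows how far they are attained. The prostate cancer estimates are revisited in Section 5. The derivations are in the supplementary material.

## 2 Projected Concordance Probability

Let $N=\{1,\ldots,p\}$ index the risk factors. Factor $j$ may be a vector $\boldsymbol X_j$ with dependent components, such as the output of one assay. Its contribution to the risk index is $R_j=\boldsymbol\beta_j^T\boldsymbol X_j$. The survival time $T$ follows the scale transformation model (Cheng et al., 1995)

$$m(T)=-\sum_{j\in N}R_j+\epsilon$$

up to a horizon $\tau$, where $m$ is strictly increasing and $m(\tau)=M$. Complete follow-up is represented by $M=\infty$. The error may have any continuous distribution, so the proportional hazards, proportional odds and generalized probit models are included. Unless stated otherwise, $\boldsymbol X_1,\ldots,\boldsymbol X_p$ and $\epsilon$ are **mutually independent**.

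For two independent patients and a panel $S\subseteq N$, put

$$V_S=\sum_{j\in S}(R_{1j}-R_{2j}),\qquad \pi(\tau)=\Pr[T_1<T_2,\ T_1<\tau],$$

and assume $\pi(\tau)>0$. The projected concordance probability of the panel is

$$\kappa_S^{[P]}(\tau)=\Pr[V_S>0\mid T_1<T_2,\ T_1<\tau],$$

with the tie $V_S=0$ counted as one half. For $S=N$ this is the usual concordance probability $\kappa(\tau)$ (Gönen and Heller, 2005; Uno et al., 2011). Define the excess concordance

$$d(S)=\kappa_S^{[P]}(\tau)-\tfrac12 .$$

The impact parameter of Heller and Devlin for the factors in $S$ is then $\xi(S)=d(N)-d(N\setminus S)$. When $d(N)>0$, the ratio $d(S)/d(N)$ is the fraction retained by the panel.

## 3 Concordance Retained by a Subset of the Factors

*3.1 Decomposition and Diminishing Returns*

The variance explained by independent factors splits into nonnegative components indexed by sets of factors (Hoeffding, 1948). The concordance probability also has such a decomposition, but a panel collects its components by a different rule.

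**Theorem 1:** There are unique numbers $w_A$, indexed by the nonempty sets $A\subseteq N$, such that

$$d(S)=\sum_{A:\ |A\cap S|\text{ is odd}}w_A\qquad\text{for all }S\subseteq N, \tag{1}$$

and these numbers are nonnegative. Moreover:

(a) The function $d$ is nondecreasing in $S$, and $\xi(S)\le d(S)$.

(b) Let a baseline panel contain each $j\ne i$ independently with probability $x_j$. While all $x_j\le1/2$, the expected gain in concordance from adding factor $i$ is nonincreasing in each $x_j$. The value $1/2$ cannot be enlarged.

(c) The function $C(S)=\sum_{A\cap S\neq\emptyset}w_A$ is nondecreasing and submodular. It equals twice the average of $d$ over the subsets of $S$, and $d(S)\le C(S)\le 2d(S)$.

Part (c) gives a selection rule for arbitrary costs. The algorithm of Sviridenko (2004) uses polynomially many evaluations of a nondecreasing submodular function and attains at least $1-1/e$ of its maximum under a budget. Applied to $C$, it returns a panel with at least $(1-1/e)/2$ of the excess concordance of the best affordable panel.

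*3.2 Random Panels*

Let $S_x$ contain each factor independently with probability $x$, and let

$$\mu(x)=E\,d(S_x)/d(N)$$

be the average fraction retained. Define

$$\ell(x)=\begin{cases}x,&0\le x\le \frac12,\\[4pt] x-\frac89\,x(1-x)(2x-1),&\frac12\le x\le\frac34,\\[6pt] \dfrac{\sqrt{4x-1}}{\sqrt{4x-1}+\sqrt{2-2x}},&\frac34\le x\le1.\end{cases}$$

**Theorem 2:** In every model of Section 2 with $d(N)>0$,

$$\mu(x)\ge\ell(x)\ge0.868\,x\qquad(0\le x\le1). \tag{2}$$

In addition, if $W_1,W_2,\ldots$ are independent and uniform on $[-1,1]$, then for every positive integer $k$,

$$\mu\Big(1-\frac1{2k}\Big)\ge1-\frac1k\,E|W_1+\cdots+W_k| . \tag{3}$$

The bound $\ell(x)$ is the best possible for $x\le1/2$ and for $x=3/4$.

Since $\ell(3/4)=2/3$, the expected impact of $S_{1/4}$, a random quarter of the factors, is at most $\{\kappa(\tau)-1/2\}/3$. This holds for every $p$ and every horizon, with no moment conditions.

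*3.3 Fixed Budget*

Let the factors have cost shares $c_j\ge0$ that sum to one, and write $c(S)=\sum_{j\in S}c_j$. If one assay carries all the cost and all the signal, a partial budget buys nothing. The shares must therefore be limited. Define the worst-case retention curve

$$r(x)=\lim_{\eta\downarrow0}\ \inf\ \max_{c(S)\le x}\frac{d(S)}{d(N)},$$

where the infimum is over all models of Section 2 with $d(N)>0$ and all cost shares with $\max_jc_j\le\eta$.

**Theorem 3:** If $d(N)>0$, $\max_jc_j\le\eta$ and $0<\delta<x<1$, then some panel with $c(S)\le x$ retains a fraction of at least $\mu(x-\delta)-\exp(-2\delta^2/\eta)$. For $0<x<1$,

$$\ell(x)\le r(x)\le\min\Big\{x,\ \frac2\pi\arcsin\sqrt x\Big\}, \tag{4}$$

and (3) holds with $r$ in place of $\mu$. In particular,

$$r(x)=x\quad(x\le\tfrac12),\qquad r(\tfrac34)=\tfrac23,\qquad 0.868\le\inf_x\frac{r(x)}x<0.879 .$$

The linear branch in (4) is produced by rare factors. Once these are excluded, the whole curve can be found.

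**Theorem 4:** Consider a sequence of models of Section 2 in which $\max_jc_j\to0$, the product $\pi(\tau)d(N)$ is bounded away from zero, and $E(R_j-ER_j)^4\le K(\operatorname{Var}R_j)^2<\infty$ for all $j$ and a fixed $K\ge3$. Then for $0<x<1$,

$$\liminf\ \max_{c(S)\le x}\frac{d(S)}{d(N)}\ \ge\ \frac2\pi\arcsin\sqrt x ,$$

with equality for a sequence of models with normal factors.

In this class, the least ratio of retained fraction to budget fraction is

$$\min_x \frac{2\arcsin\sqrt x}{\pi x}=0.8785\ldots,$$

which is the constant of Goemans and Williamson (1995).

The derivations rest on an exchange argument. Given the errors and the unordered pairs of factor values, the event $\{T_1<T_2,T_1<\tau\}$ is a weighted threshold function of the signs that assign those values to the two patients. The sensitivity of such functions to sign reversals was studied by Benjamini et al. (1999) and Peres (2004). We use the standard Fourier expansion from that literature (O'Donnell, 2014), and Peres's device of a random partition.

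Two further steps are needed. Lemma 2 turns an absolute bound on sensitivity into a relative bound, which keeps Theorem 2 informative for weak effects and rare events. Lemma 3 replaces the signs of partial sums by their ranks, which produces the exact value $2/3$.

## 4 Extremal Examples

*Rare factors.* Let $R_j=bB_j$, where the $B_j$ are independent Bernoulli variables with mean $\lambda$. Let $\theta(r_1,r_2)$ be the probability of $\{T_1<T_2,T_1<\tau\}$ given the two total risk indices. Fix $b$ so large that $\theta(b,0)>\theta(0,b)$. As $\lambda\to0$,

$$2\pi(\tau)d(S)=\lambda|S|\{\theta(b,0)-\theta(0,b)\}+O(\lambda^2),$$

and hence

$$d(S)/d(N)\to|S|/p. \tag{5}$$

*Normal factors.* Let $R_j=bG_j$, with independent standard normal $G_j$, and let $M=\infty$. As $b\to\infty$ the error becomes negligible, and Sheppard's formula for the normal quadrant probability gives

$$\frac{d(S)}{d(N)}\to E[\operatorname{sgn}V_S\operatorname{sgn}V_N]=\frac2\pi\arcsin\sqrt{|S|/p}. \tag{6}$$

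The same limit is approached with sufficiently large finite $M$. For $p=3$ the successive gains in (6) are 0.39, 0.22 and 0.39, so $d$ need not be submodular. Both examples are available for every error distribution. The upper bound in (4) therefore applies within the proportional hazards model alone.

*Dependent factors.* Let $R_j=b(G_j-\bar G)+G_0/p$, where $G_0,\ldots,G_p$ are independent standard normal and $\bar G$ is the mean of $G_1,\ldots,G_p$. The total index is $G_0$, so $d(N)$ does not depend on $b$. For a nonempty $S\neq N$, the variable $V_S/b$ converges to a nondegenerate normal variable that is independent of the survival times. Thus $d(S)\to0$ for every incomplete panel, and independence cannot be dropped.

Table 1 compares the lower and upper bounds.

**Table 1.** Worst-case fraction of excess concordance retained, to three decimals.

| Budget $x$ | Lower bound on $r(x)$, from (2) and (3) | Upper bound on $r(x)$ | Exact value under Theorem 4 |
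|---|---|---|---|
| 1/4 | 0.250 | 0.250 | 0.333 |
| 1/2 | 0.500 | 0.500 | 0.500 |
| 2/3 | 0.601 | 0.608 | 0.608 |
| 3/4 | 0.667 | 0.667 | 0.667 |
| 5/6 | 0.729 | 0.732 | 0.732 |
| 7/8 | 0.767 | 0.770 | 0.770 |

## 5 Prostate Cancer Example - Conclusion

Take CTC as factor 1 and the remaining covariates as factor 2. The published estimates give $d(\{1\})=0.17$, $d(\{2\})=0.12$ and $d(N)=0.20$. Solving (1),

$$w_{\{1\}}=0.125,\qquad w_{\{2\}}=0.075,\qquad w_{\{1,2\}}=0.045 .$$

All three are nonnegative, as independence would require. The excess concordance of CTC alone is $w_{\{1\}}+w_{\{1,2\}}=0.17$, while its impact is $w_{\{1\}}-w_{\{1,2\}}=0.08$.

A gap of this kind need not reflect correlation between the factors. Under a probit model with complete follow-up and two independent normal factors, $\sin^2\{\pi d(S)\}$ is additive over factors. The values 0.67 and 0.62 would then combine to 0.716, with $w_{\{1,2\}}=0.037$. These calculations use rounded point estimates and are not a test of independence.

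## 6 Discussion

For independent factors of small individual cost, any budget up to one half buys at least a proportional share of the excess concordance. Beyond one half, the last factors measured can be worth more than those before them, and proportionality can fail. The relative shortfall is at most 13.2%, whatever the error distribution and horizon. These are statements about population parameters. Retention is measured from the value 1/2, and not from the concordance of a conventional model.

For unrestricted factor distributions, $r(x)$ has not been determined exactly when $1/2<x<1$ and $x\ne3/4$. Let $\nu(u)$ be the probability that a weighted threshold function of random signs changes when each sign is reversed with probability $u\le1/2$. The limiting form of a conjecture of Benjamini et al. (1999) states that $\nu(u)\le(2/\pi)\arcsin\sqrt u$ (see O'Donnell, 2014, Chapter 5). By Lemma 2, this inequality would make the upper bound in (4) exact for every $x$. We know of no proof of it and do not use it.

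Lemma 3 does establish the conjectured inequality at $u=1/4$. As $u\to0$, it is within a factor $\sqrt{\pi/3}$ of the conjectured value, compared with $\sqrt{\pi/2}$ for the bound of Peres (2004). It also shows that a threshold function has Fourier weight at least $5/9$ on sets of size at most one. The earlier bounds known to us are $1/2$ (Gotsman and Linial, 1994) and $1/2$ plus an unspecified positive constant (De et al., 2016).

---

# Supplementary Material

## S1 Derivation of Theorems 1–4

The assumptions of Section 2 are used in the following form.

(C1) The variables $R_1,\ldots,R_p,\epsilon$ are independent, and the two patients are independent copies.

(C2) With $Y=\epsilon-\sum_jR_j$, the events $\{T<\tau\}$ and $\{Y<M\}$ coincide. On this event $m(T)=Y$, where $m$ is strictly increasing.

(C3) $\pi(\tau)>0$.

The first three lemmas concern fixed real numbers $a_1,\ldots,a_p,t$ and independent uniform signs $\sigma_1,\ldots,\sigma_p$. Put $\operatorname{sgn}0=0$ and

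$$V_S=\sum_{j\in S}a_j\sigma_j,\qquad f=2I(V_N>t)-1 .$$

For a function $h$ of the signs, $h^S$ is its value after the signs in $S$ are reversed. Define

$$\Delta(S)=\Pr(f\ne f^S),\qquad\nu(u)=E\Delta(S_u),\qquad g=\tfrac12(f-f^N).$$

Then $g=\gamma(V_N)$, where $\gamma(v)=I(v>t)-I(-v>t)$ is odd and nondecreasing, with values in $\{-1,0,1\}$.

The Fourier coefficients $\hat f_A=E[f\prod_{j\in A}\sigma_j]$ satisfy $\sum_A\hat f_A^2=1$. The coefficient $\hat g_A$ equals $\hat f_A$ when $|A|$ is odd and is zero otherwise.

### Three lemmas

**Lemma 1.** For every $S\subseteq N$,

$$\Delta(S)=E[f\operatorname{sgn}V_S]=E[g\operatorname{sgn}V_S]=\tfrac12E|g-g^S|=E\big|E(g\mid\sigma_j,\ j\in S)\big|=\sum_{|A\cap S|\text{ odd}}\hat f_A^2 .$$

Consequently,

$$1-2\nu(u)=\sum_A\hat f_A^2(1-2u)^{|A|}. \tag{S.1}$$

*Proof:* Reversing the signs in $S$ preserves their distribution and changes $V_S$ to $-V_S$. For any nondecreasing function $h$ of $V_N$, it follows that

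$$E[h\operatorname{sgn}V_S]=\tfrac12E[(h-h^S)\operatorname{sgn}V_S]=\tfrac12E|h-h^S| .$$

Taking $h=f$ and $h=g$ gives the first and third equalities. Reversing all the signs gives $E[f^N\operatorname{sgn}V_S]=-E[f\operatorname{sgn}V_S]$, which is the second.

The conditional expectation $E(g\mid\sigma_j,\ j\in S)$ is an odd nondecreasing function of $V_S$. Its product with $\operatorname{sgn}V_S$ is therefore its absolute value, which gives the fourth equality.

The last expression is Parseval's identity applied to $\Delta(S)=E(f-f^S)^2/4$. Equation (S.1) follows from $E(-1)^{|A\cap S_u|}=(1-2u)^{|A|}$. ∎

For $u\le1/2$, the set $S_u$ will be generated in two stages. First draw $H$ with the distribution of $S_{2u}$. Then keep each element of $H$ with probability $1/2$ to obtain $S$. Given $H$, the original and the reversed sign vectors agree outside $H$ and are independent on $H$.

**Lemma 2.** For $0\le u\le1/2$,

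$$\nu(1-u)\ge\nu(1)\{1-\nu(u)\}.$$

*Proof:* Put $D=\nu(1)=\Pr(g\ne0)$. Since $g$ is odd, $g^{N\setminus S}=-g^S$. Lemma 1 then gives

$$\Delta(N\setminus S)=\tfrac12E|g+g^S|=D-\Pr(gg^S=-1),$$

$$\Delta(S)=\Pr(gg^S=-1)+\tfrac12\Pr(\text{exactly one of }g,g^S\text{ is }0).$$

Fix $H$. Let $q_+(v)$, $q_0(v)$ and $q_-(v)$ be the probabilities that $\gamma(V_H+v)$ equals $1$, $0$ and $-1$. Expectations of these functions are taken at $v=V_{N\setminus H}$, so that $Eq_+=Eq_-=D/2$ and $Eq_0=1-D$.

Given $H$ and $V_{N\setminus H}$, the variables $g$ and $g^S$ are independent with the same distribution. Hence

$$L_H:=D-E[\Delta(N\setminus S)\mid H]=2E[q_+q_-],$$

$$\nu_H:=E[\Delta(S)\mid H]=L_H+E[q_0(1-q_0)].$$

The function $q_+$ is nondecreasing and $q_-$ is nonincreasing. Considering $v\ge v_0$ and $v\le v_0$ separately shows that, for all $v$ and $v_0$,

$$q_+(v)q_-(v)\le q_-(v_0)q_+(v)+q_+(v_0)q_-(v).$$

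Averaging over $v$ gives $L_H\le D\{1-q_0(v_0)\}$. Multiply by $q_0(v_0)$ and average over $v_0$ to obtain

$$(1-D)L_H\le D(\nu_H-L_H),$$

that is, $L_H\le D\nu_H$. Averaging over $H$ gives $D-\nu(1-u)\le D\nu(u)$. ∎

**Lemma 3.**

(a) For $0\le u\le1/4$,

$$\nu(u)\le\frac{\sqrt{2u}}{\sqrt{2u}+\sqrt{3-4u}} .$$

In particular, $\nu(1/4)\le1/3$.

(b) For $1/4\le u\le1/2$ and $\rho=1-2u$, we have $1-2\nu(u)\ge\frac59\rho+\frac49\rho^3$.

(c) For every positive integer $k$, we have $\nu\{1/(2k)\}\le k^{-1}E|W_1+\cdots+W_k|$.

*Proof:* In the two-stage construction,

$$2V_S=V_H-V_H',\qquad V_H'=V_{H\setminus S}-V_S.$$

Given $H$, the variable $V_H'$ is independent of $\sigma$ and has the distribution of $V_H$. Thus

$$U_H:=E[\operatorname{sgn}V_S\mid\sigma,H]=\Pr(V_H'<V_H\mid\sigma,H)-\Pr(V_H'>V_H\mid\sigma,H)$$

is the centered mid-rank of $V_H$. By Lemma 1,

$$\nu(u)=E[gU_H]. \tag{S.2}$$

For fixed $H$, represent $V_H$ as a nondecreasing function of a variable $W$ that is uniform on $[-1,1]$. Each value of $V_H$ corresponds to an interval of values of $W$, whose midpoint is $U_H$. Therefore $U_H=E(W\mid V_H)$, and $EU_H^2\le EW^2=1/3$.

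• For (a), $U_H$ depends only on the signs in $H$. The Cauchy–Schwarz inequality in (S.2) gives

$$3\nu(u)^2\le E\big[\{E(g\mid H,\ \sigma_j,\ j\in H)\}^2\big]=\sum_{|A|\text{ odd}}\hat f_A^2(2u)^{|A|}.$$

Since $2u\le1-2u$, we have $(2u)^n\le\frac{2u}{1-2u}(1-2u)^n$ for $n\ge1$. By (S.1),

$$3\nu(u)^2\le\frac{2u}{1-2u}\{1-2\nu(u)\}.$$

There is nothing to prove if $\nu(u)=0$. Otherwise,

$$\Big\{\frac{1-\nu(u)}{\nu(u)}\Big\}^2=1+\frac{1-2\nu(u)}{\nu(u)^2}\ge\frac{3-4u}{2u},$$

which is (a).

• For (b), increase $t$ slightly if necessary, without changing $f$, so that $t$ is not a value of $V_N$. With one more sign $\sigma_0$, the function

$$\tilde f=\operatorname{sgn}(V_N-t\sigma_0)=\sigma_0f(\sigma_0\sigma)$$

is a threshold function of $p+1$ signs. It carries the coefficient $\hat f_A$ on $A$ when $|A|$ is odd, and on $A\cup\{0\}$ when $|A|$ is even.

The right side of (S.1) for $\tilde f$ therefore has the form $\rho\,\varphi(\rho^2)$, where $\varphi$ is a polynomial with nonnegative coefficients and $\varphi(1)=1$. No set has become smaller, so $1-2\nu(u)\ge\rho\,\varphi(\rho^2)$.

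Part (a), applied to $\tilde f$ at $u=1/4$, gives $\varphi(1/4)\ge2/3$. By convexity, for $0\le z\le1/4$,

$$\varphi(z)\ge\varphi(\tfrac14)-(\tfrac14-z)\,\frac{1-\varphi(1/4)}{3/4}\ge\frac59+\frac49z .$$

This proves (b). It also gives $\sum_{|A|\le1}\hat f_A^2=\varphi(0)\ge5/9$.

• For (c), assign each index independently and uniformly to one of $H_1,\ldots,H_k$. Each $H_i$ has the distribution of $H$ for $u=1/(2k)$. By (S.2),

$$\nu\Big(\frac1{2k}\Big)=\frac1kE\Big[g\sum_iU_{H_i}\Big]\le\frac1kE\Big|\sum_iU_{H_i}\Big| .$$

Given the partition, the $V_{H_i}$ are independent and may be represented by independent $W_i$. Then $\sum_iU_{H_i}=E(\sum_iW_i\mid V_{H_1},\ldots,V_{H_k})$, and Jensen's inequality gives (c). ∎

### Theorem 1

*Proof:* Let $\mathcal G$ be generated by $\epsilon_1$, $\epsilon_2$ and the unordered pairs $\{R_{1j},R_{2j}\}$, $j\in N$. By (C1), given $\mathcal G$,

$$R_{1j}-R_{2j}=a_j\sigma_j,\qquad a_j=|R_{1j}-R_{2j}|,$$

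with independent uniform signs. An auxiliary sign is used when $a_j=0$.

The sum $Y_1+Y_2$ is $\mathcal G$-measurable, and $Y_2-Y_1=V_N+\epsilon_2-\epsilon_1$. The inequality $Y_1<M$ is equivalent to $Y_2-Y_1>Y_1+Y_2-2M$. By (C2),

$$\{T_1<T_2,\ T_1<\tau\}=\{Y_1<Y_2,\ Y_1<M\}=\{V_N>t\},$$

where

$$t=\epsilon_1-\epsilon_2+\max\{0,\ Y_1+Y_2-2M\}$$

is $\mathcal G$-measurable. Lemmas 1–3 thus apply conditionally on $\mathcal G$. Since $2\pi(\tau)d(S)=E[I(V_N>t)\operatorname{sgn}V_S]$ and $E\operatorname{sgn}V_S=0$, Lemma 1 gives

$$4\pi(\tau)\,d(S)=E\Delta(S). \tag{S.3}$$

Hence (1) holds with $w_A=E\hat f_A^2/\{4\pi(\tau)\}\ge0$. Uniqueness follows from the inversion formula

$$w_A=-2^{1-p}\sum_S(-1)^{|A\cap S|}d(S).$$

• For (a), Jensen's inequality shows that $E|E(g\mid\sigma_j,\ j\in S)|$ is nondecreasing in $S$. If $|A|$ is odd, then one of $|A\cap S|$ and $|A\setminus S|$ is odd. Hence $d(N)\le d(S)+d(N\setminus S)$.

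• For (b), equation (1) shows that the expected gain is

$$\sum_{A\ni i}w_A\prod_{j\in A\setminus\{i\}}(1-2x_j),$$

which is nonincreasing in each $x_j$ on $[0,1/2]^{p-1}$.

Suppose the same were always true on $[0,x_0]^{p-1}$ for some $x_0>1/2$. The derivative of $Ed(S_x)$ is the sum over $i$ of these gains, so $\mu$ would be concave on $[0,x_0]$. Letting $b\to\infty$ and then $p\to\infty$ in (6) would make $(2/\pi)\arcsin\sqrt x$ concave there. This function is strictly convex on $(1/2,1)$.

• For (c), each function $I(A\cap S\ne\emptyset)$ is nondecreasing and submodular in $S$, and so is $C$. A uniformly chosen subset of $S$ has odd intersection with $A$ with probability $\frac12I(A\cap S\ne\emptyset)$. Thus $C(S)$ is twice the average of $d$ over the subsets of $S$, and (a) gives $C(S)\le2d(S)$. The inequality $d(S)\le C(S)$ is immediate from (1). ∎

### Theorem 2

*Proof:* For $x\le1/2$, equation (1) gives

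$$Ed(S_x)=\tfrac12\sum_Aw_A\{1-(1-2x)^{|A|}\}\ge x\sum_Aw_A\ge x\,d(N).$$

For $x\ge1/2$, parts (a) and (b) of Lemma 3 state that $1-\nu(1-x)\ge\ell(x)$. Lemma 2 then gives $\nu(x)\ge\ell(x)\nu(1)$, conditionally on $\mathcal G$. Taking expectations and using (S.3) gives $\mu(x)\ge\ell(x)$. Lemma 3(c) gives (3) in the same way.

It remains to bound $\ell(x)/x$. On $[1/2,3/4]$ we have $(1-x)(2x-1)\le1/8$, so $\ell(x)/x\ge8/9$. On $[3/4,1)$, put $z=\{(4x-1)/(2-2x)\}^{1/2}\ge2$. Then

$$\frac{\ell(x)}x=\frac{2z(z^2+2)}{(1+z)(2z^2+1)} .$$

This is at least $0.868$ exactly when $66z^3-434z^2+783z-217\ge0$. With $y=z-3\ge-1$, the cubic equals

$$8-39y+160y^2+66y^3\ \ge\ 8-39y+94y^2\ >\ 0,$$

because $39^2<4\cdot8\cdot94$.

Sharpness for $x\le1/2$ follows from (5). Sharpness at $x=3/4$ follows from (6) as $p\to\infty$, since $(2/\pi)\arcsin\sqrt{3/4}=2/3$. ∎

### Theorem 3

*Proof:* Since $\sum_jc_j^2\le\eta$, Hoeffding's inequality gives $\Pr\{c(S_{x-\delta})>x\}\le\exp(-2\delta^2/\eta)$. Every retained fraction lies in $[0,1]$, so

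$$\mu(x-\delta)\le\max_{c(S)\le x}\frac{d(S)}{d(N)}+\exp(-2\delta^2/\eta).$$

By Theorem 1(c), $\sum_Aw_A\le2d(N)$. Therefore, in every model,

$$|\mu'(x)|\le2\sup_{n\ge1}n|1-2x|^{n-1}\le\frac1{\min(x,1-x)} .$$

Letting $\eta\to0$ and then $\delta\to0$ transfers (2) and (3) to $r$.

The upper bound in (4) follows from (5) and (6) with equal costs and $p\ge1/\eta$. At $x=5/6$ it gives $r(x)/x<0.879$. ∎

### Theorem 4

*Proof:* Write $V_j=R_{1j}-R_{2j}$ and $s_j^2=EV_j^2$. Then $EV_j^4\le K's_j^4$, where $K'=(K+3)/2$.

Put $\eta=\max_jc_j$ and $n=\lfloor\eta^{-1/2}\rfloor$, so that $n\to\infty$ and $n\le p$. Let $J$ hold the $n$ indices with the largest $s_j$, and set

$$s_*=\min_{j\in J}s_j,\qquad s^2=\sum_{j\notin J}s_j^2 .$$

The cost of $J$ is at most $\sqrt\eta\to0$. By passing to subsequences, it suffices to treat two cases.

• Suppose $s\le n^{1/4}s_*$. If $s=0$, then $d(J)=d(N)$. Otherwise, Chebyshev's inequality gives

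$$\pi(\tau)\{d(N)-d(J)\}\le\Pr(|V_J|\le|V_{N\setminus J}|)\le\Pr(|V_J|\le n^{3/8}s_*)+n^{-1/4}.$$

By the Paley–Zygmund inequality, $\Pr(a_j\ge s_j/2)\ge9/(16K')$. With probability tending to one, at least $n/(2K')$ of the $a_j$, $j\in J$, are therefore at least $s_*/2$.

Erdős (1945) showed that a sum of random signs with $k$ coefficients of size at least $a$ lies in any open interval of length $2a$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Covering $[-n^{3/8}s_*,n^{3/8}s_*]$ by such intervals gives

$$\Pr(|V_J|\le n^{3/8}s_*)=O(n^{-1/8})+o(1).$$

Since $\pi(\tau)d(N)$ is bounded away from zero, $d(J)/d(N)\to1$.

• Suppose $s>n^{1/4}s_*$. Then

$$\sum_{j\notin J}Ea_j^4\le K's_*^2s^2\le K'n^{-1/2}s^4 .$$

Hence $\sum_{j\notin J}a_j^2/s^2\to1$ and $\max_{j\notin J}a_j/s\to0$ in probability.

Fix $0<x'<x$. Let $S$ contain $J$ and, independently, each other index with probability $x'$. Then $c(S)\le x$ with probability tending to one.

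Given $\mathcal G$ and the signs in $J$, the vector $(V_{S\setminus J},V_{N\setminus S})/s$ is a sum of independent centered vectors. They have lengths $a_j/s$ and covariance matrices $(a_j/s)^2\operatorname{diag}(x',1-x')$. By Lindeberg's theorem, its conditional distribution converges, in probability, to that of independent centered normal variables $(Z_1,Z_2)$ with variances $x'$ and $1-x'$.

Weak convergence to a distribution with a density is uniform over convex sets (Ranga Rao, 1962). For all $v$ and $t$, the function $\operatorname{sgn}(v+sz_1)\,\gamma(v+sz_1+sz_2)$ is a signed sum of four indicators of convex sets in $(z_1,z_2)$. Likewise, $|\gamma(v+sz_1+sz_2)|$ is a sum of two such indicators.

Take $(Z_1,Z_2)$ independent of everything else, and put $P=V_J+sZ_1$ and $Q=P+sZ_2$. Equation (S.3) and Lemma 1 give

$$4\pi(\tau)Ed(S)=E[\gamma(Q)\operatorname{sgn}P]+o(1),\qquad4\pi(\tau)d(N)=E|\gamma(Q)|+o(1).$$

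Now condition on $\mathcal G$. The variable $P$ is symmetric, and the normal location family has monotone likelihood ratio. Thus $h(q)=E(\operatorname{sgn}P\mid Q=q)$ is odd and nondecreasing. Nondecreasing functions of $|Q|$ are nonnegatively correlated, so

$$E[\gamma(Q)\operatorname{sgn}P]=E[\gamma(|Q|)h(|Q|)]\ge E|\gamma(Q)|\;Eh(|Q|).$$

Shifting a centered normal variable makes its absolute value stochastically larger. Therefore

$$Eh(|Q|)=E[\operatorname{sgn}P\operatorname{sgn}Q]=\Pr(|P|>s|Z_2|)\ge\Pr(|Z_1|>|Z_2|)=\frac2\pi\arcsin\sqrt{x'} .$$

Average over $\mathcal G$ and divide by $4\pi(\tau)d(N)$ to obtain

$$\frac{Ed(S)}{d(N)}\ge\frac2\pi\arcsin\sqrt{x'}-o(1).$$

Panels that exceed the budget contribute $o(1)$ to the left side. Letting $x'\uparrow x$ proves the bound.

For equality, take the normal factors of (6) with equal costs and $p\to\infty$, and let $b$ grow sufficiently fast. Their kurtosis is 3, and $\pi(\tau)d(N)\to1/4$. ∎
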